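# Four Draws of the Initialization: Sharp Limits on Unifying the NTK and NNGP Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Tian and Lu proposed that a force along the initial parameters carries gradient descent from the Neural Tangent Kernel (NTK) to the Neural Network Gaussian Process (NNGP) kernel. We determine how far this idea can go for infinitely wide ReLU networks. With one stored draw of the initialization, the mean predictor stays a fixed distance from the NNGP predictor under every preset schedule. With weight decay and $q$ independent draws, each extra draw adds at most half a derivative to the Sobolev order of the limiting kernel, and this is attained. Exactly four draws are needed for a rule that reaches the NNGP predictor at every depth. The speed of the forcing is a second obstruction. At any finite speed $V$, with any number of draws, the kernel gains at most half of the derivative that separates the NTK from the NNGP, and the best distance to the NNGP predictor is $\mathbf\Theta(V^{-3})$. Both obstructions yield tight bounds on the prediction error in terms of the sample size.

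**Keywords:** Neural Tangent Kernel, Neural Network Gaussian Process, Parameter Initialization, Lower Bounds, Positive Definite Functions

## 1 Introduction

A wide network has two standard kernel descriptions. Bayesian inference is regression with the NNGP kernel [3, 4], and gradient descent is regression with the NTK [5]. For ReLU networks on the sphere in $\mathbb R^d$, their eigenvalues at frequency $k$ decay as $k^{-d-2}$ and $k^{-d}$, respectively [7]. The NNGP function space is therefore one derivative smoother.

Zhang et al. [1] seek to connect the two kernels without injecting noise. They study the rule
$$\frac{d\Theta_t}{dt}=-\nabla\mathcal L(\Theta_t)-\lambda\Theta_0 \tag{1}$$
and variants with other stored parameters and time-dependent multipliers. Their Theorem 1 states that the induced kernel starts at the NTK and tends to the NNGP kernel. This raises a question about resources: how much stored randomness, and how fast a forcing, does the passage require?

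In this paper, we answer the question for the trained mean predictor. Rule (1) does not reach the NNGP predictor, but a rule of the same kind with four draws of the initialization does. Table 1 lists the results.

**Table 1.** The largest possible exponent $\mu$ in the eigenvalue decay $k^{-\mu}$ of the limiting kernel. The NTK has $\mu=d$ and the NNGP has $\mu=d+2$. With $N$ samples, the error on an even polynomial target is $\Omega(N^{-\mu/(d-1)})$.

| Resource | Largest $\mu$ | Reaches the NNGP? | Result |
|---|---|---|---|
| One draw | $d$ | At no depth | Corollary 1, Theorem 4 |
| Two draws | $d+1$ | At no depth | Theorems 3, 4 |
| Three draws | $d+2$ | Not with one hidden layer | Theorems 3, 4 |
| Four draws | $d+3$ | Yes, at all depths | Theorems 3, 4 |
| Finite speed, any number of draws | $d+1$ | At no depth | Theorem 5 |

Section 2 fixes notation and reviews earlier work. Section 3 identifies the kernel of a forced rule. Section 4 gives the lower bounds and matching constructions. Sections 5 and 6 discuss their scope and conclude. All proofs are in the appendix.

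## 2 Preliminary

Inputs lie on $\mathbb S^{d-1}$, $d\ge2$, which carries the uniform probability measure. A dot-product kernel is written $K(u)$ with $u=\langle x,x'\rangle$, and $\chi_k(K)$ is its eigenvalue on spherical harmonics of degree $k$.

The data are $X=(x_1,\dots,x_N)$ and $y\in\mathbb R^N$. We call $X$ *non-parallel* if $x_i\ne\pm x_j$ for $i\neq j$. Let $\operatorname{span}_XK$ be the span of the functions $K(\langle\cdot,x_i\rangle)$. It contains the *ridge predictor* $K(\cdot,X)(K(X,X)+\eta^{-1}I)^{-1}y$. For the NNGP kernel, this is the posterior mean with noise variance $1/\eta$.

Positive constants $c,C$ may depend on $d$, the depth, the number of draws and the target. The constants $c_X,C_X$ may also depend on $X$. None depends on the schedule or its speed.

### 2.1 NNGP and NTK

We use a bias-free network in the NTK parametrization, with $L\ge1$ hidden layers of width $n$ and $\phi=\max(\cdot,0)$:
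$$\mathbf s^{(0)}=x,\qquad \mathbf h^{(l)}=W^{(l)}\mathbf s^{(l-1)},\qquad \mathbf s^{(l)}=\sqrt{2/n}\,\phi(\mathbf h^{(l)}),\qquad f(x;\Theta)=\mathbf h^{(L+1)}\in\mathbb R .$$
The initialization $\Theta_0$ is standard Gaussian, and $\mathcal L=\frac12\sum_i(f(x_i;\Theta)-y_i)^2$. At a kink, $\nabla f$ may be any convex combination of back-propagated gradients with $\phi'(0)\in[0,1]$.

The arc-cosine function $\kappa$ [6] is given by $\kappa(0)=1/\pi$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$. For $\rho\in[-1,1]$, set $u_0=K^{(0)}=u$ and
$$z_l=\rho u_{l-1},\qquad u_l=\kappa(z_l),\qquad K^{(l)}=u_l+\rho\kappa'(z_l)K^{(l-1)} .$$
Define
$$K_\rho(u):=K^{(L)}=\partial_\rho(\rho u_L)=\sum_{l=0}^{L}u_l\prod_{i=l+1}^{L}\rho\kappa'(z_i)=\sum_{p,j\ge0}b_{p,j}\,\rho^pu^j . \tag{2}$$
Since $\kappa$ has nonnegative Taylor coefficients, $b_{p,j}\ge0$ and $\sum b_{p,j}=L+1$. For a measure $\nu$ on $[-1,1]$, put $K_\nu=\int K_\rho\,d\nu(\rho)$ and $M_p=\int\rho^p\,d\nu$. The two classical kernels are
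$$K_{\rm NTK}=K_1,\qquad K_{\rm NNGP}=u_L\big|_{\rho=1}=\int_0^1K_\rho\,d\rho . \tag{3}$$

### 2.2 Related Studies

Besides [1], the closest work is that of Avidan, Li and Sompolinsky [2]. Using path integrals, they derive a two-time kernel and an integral equation for the mean predictor under Langevin dynamics. The identity (3) and the Langevin case of Eq. (5) below are theirs. Their dynamics uses white noise, hence infinitely many draws and infinite speed. We know of no earlier lower bound on either resource, and no earlier construction of this kind with finitely many draws.

Decay toward $\Theta_0$ is known to give NTK ridge regression [9, 10]. Training only the last layer gives the NNGP kernel [8], whereas the rules here treat all parameters alike, as in [1]. The Sobolev order of a neural kernel can also be changed through the activation [11].

Our proofs borrow Gaussian conditioning and gate counting from NTK analysis [12, 13]. They use Schoenberg's positive definite functions [14] in the manner of Welch [15] and Delsarte, Goethals and Seidel [16]. The error estimates use the classical bump-function argument, Schaback's doubling argument [17], and a zeros lemma [18].

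## 3 The Equilibrium Kernel

We consider rules of the form
$$\Theta_t=\Xi_t-\eta\int_0^tg(t,s)\,\nabla\mathcal L(\Theta_s)\,ds . \tag{4}$$
Here $\eta>0$, and $g$ is a deterministic, measurable, locally bounded scalar function. The *free trajectory* $\Xi_t$ is the motion without a loss. It starts at $\Theta_0$, and its coordinates are i.i.d. copies of a centered continuous Gaussian process $\xi_t$ that does not depend on the data. Let $\sigma_t^2$ be its variance and $\rho_{t,s}$ its correlation. Times with $\sigma_t=0$ receive zero weight below, and conditions on $\rho_{t,s}$ ignore them.

**Definition 1.** A rule

- is *damped* if $g(t,s)=e^{-(t-s)}$ and $\sup_t\sigma_t<\infty$;
- *uses $q$ draws* if $\Xi_t=\sum_{a=1}^q c_a(t)\Theta^{[a]}$ for deterministic $c_a$ and independent standard Gaussian vectors $\Theta^{[1]}=\Theta_0,\Theta^{[2]},\dots,\Theta^{[q]}$;
- has *speed at most $V$*, where $V\ge1$, if $1-\rho_{t,s}\le V^2(t-s)^2/2$.

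For differentiable coefficients, a damped rule with $q$ draws is the following extension of (1):
$$\frac{d\Theta_t}{dt}=-\eta\nabla\mathcal L(\Theta_t)-\Theta_t-\sum_{a=1}^q\lambda_a(t)\,\Theta^{[a]},\qquad \lambda_a=-(c_a+c_a').$$
Any positive constant decay rate reduces to this one by rescaling time.

### 3.1 The Existence of the Kernel

We send the width to infinity first and the time second.

**Theorem 1.** *Let $m_t$ solve the linear Volterra equation*
$$m_t(x)=\eta\int_0^tg(t,s)(\sigma_t\sigma_s)^L\sum_{i=1}^NK_{\rho_{t,s}}(\langle x,x_i\rangle)\,\big(y_i-m_s(x_i)\big)\,ds. \tag{5}$$
*For fixed $t,x$ and every continuous solution of (4),*
$$f(x;\Theta_t)=m_t(x)+Z_n+o_P(1)\qquad(n\to\infty),$$
*where $\mathbb EZ_n=0$ and $\sup_n\mathbb EZ_n^2<\infty$.*

Every limit law of the output thus has mean $m_t(x)$, and we call $m_t$ the *mean predictor*. The proof is in Appendix A.

**Theorem 2.** *For each damped rule and depth, there is a probability measure $\nu$ on $[-1,1]$, independent of the data and of $\eta$, with all $M_p\ge0$ and the following properties.*

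*(i) If $m_t$ converges pointwise to $m_\infty$, then $m_\infty\in\operatorname{span}_XK_\nu$.*

*(ii) Let $\nu_t$ be the image of the measure $e^{-(t-s)}ds$ on $[0,t]$ under $s\mapsto\rho_{t,s}$. If $\sigma_t\equiv1$ and $\nu_t$ converges weakly, then its limit is $\nu$, and $m_t$ converges uniformly to the ridge predictor of $K_\nu$.*

We call $K_\nu$ the *equilibrium kernel*, with $\nu$ as constructed in Appendix B. Part (i) requires no stationarity, so our lower bounds cover arbitrary schedules.

### 3.2 Examples and Corollaries

**Example with one draw.** Rule (1) has $\Xi_t=(1-\lambda t)\Theta_0$ and $g=1$. The variants in [1] with an $L_2$ penalty, or with a force $-\lambda_t\Theta_{t'}$ for preset $\lambda_t$ and $t'\le t$, are also linear with scalar coefficients. By variation of constants, they have the form (4) with one draw.

**Corollary 1.** *Let $X$ be non-parallel. Every one-draw rule, damped or not, satisfies*
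$$\|m_t-F\|_\infty\ge c_X\|F\|_\infty\qquad\text{for all }t\ge0\text{ and }F\in\operatorname{span}_XK_{\rm NNGP}.$$

Read as a statement about the trained predictor, Theorem 1(ii) of [1] therefore fails for these networks. Its proof takes the two-time correlation to decay like $1/(t-t')$. With one draw, however, $\rho_{t,t'}=\pm1$.

**Example with two draws.** Take the damped rule $\Xi_t=\cos t\,\Theta^{[1]}+\sin t\,\Theta^{[2]}$.

**Corollary 2.** *This rule converges to ridge regression with a kernel satisfying*
$$K_\nu(1)-K_\nu(\cos\theta)\asymp\theta^2\log(1/|\theta|)\qquad(\theta\to0).$$

This is the singularity of a thin-plate spline. It lies between the $|\theta|$ singularity of the NTK and the $|\theta|^3$ singularity of the NNGP kernel. Both corollaries are proved in Appendix F.

## 4 Lower Bounds and Tightness

We first limit the number of draws and allow any speed.

**Theorem 3.** *Consider damped rules. In (i) and (ii), suppose that $m_\infty$ exists, and let $F\in\operatorname{span}_XK_{\rm NNGP}$.*

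*(i) With at most two draws, $\|m_\infty-F\|_\infty\ge c_X\|F\|_\infty$ at every depth and for every non-parallel $X$.*

*(ii) With three draws, $\|m_\infty-F\|_\infty\ge c\|F\|_\infty$ for $L=N=1$, where $c>0$ is an absolute constant.*

*(iii) There is one rule with four draws and $C^\infty$ multipliers such that, for all $d,L,X,y,\eta$, the mean predictor converges uniformly to the NNGP ridge predictor. The rule may keep $\Xi_t=\Theta_0$, and hence the kernel $K_{\rm NTK}$ in (5), on any prescribed initial interval.*

The number four has a geometric explanation. By (3), we want the correlation to be uniform on $[0,1]$. Archimedes' hat-box theorem says that $\langle\omega,\omega'\rangle$ is uniform on $[-1,1]$ for independent uniform points of $\mathbb S^2$. Hence the unit vectors $(1,\omega)/\sqrt2$ and $(1,\omega')/\sqrt2$ in $\mathbb R^4$ have the desired inner product. In $\mathbb R^3$ this is impossible, because the Legendre polynomial $P_3$ is positive definite on $\mathbb S^2$ while $\int_0^1P_3=-\frac18$.

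To measure the effect on learning, fix a nonzero even polynomial $f^*$ on the sphere. For a given rule, let $\mathcal E_N$ be the infimum of $\|f^*-m_\infty\|_2$ over all $N$-point input sets, all labels and all $\eta$ for which $m_\infty$ exists. For NNGP regression, Lemmas 2 and 3 give $\mathcal E_N\asymp N^{-(d+2)/(d-1)}$.

**Theorem 4.** *Every damped rule with $q$ draws satisfies, for all even $k\ge2$ and all $N$,*
$$\chi_k(K_\nu)\ge c\,k^{-(d+q-1)},\qquad \mathcal E_N\ge c\,N^{-(d+q-1)/(d-1)}.$$
*For each $q\ge2$, one rule attains both orders.*

For $q=1$, the NTK attains the eigenvalue bound. Theorems 3 and 4 are proved in Appendix D.

We next limit the speed and allow any number of draws, including infinitely many.

**Theorem 5.** *Every damped rule of speed at most $V$ satisfies*
$$\chi_k(K_\nu)\ge\frac cV\,k^{-(d+1)},\qquad \mathcal E_N\ge\frac cV\,N^{-\frac{d+1}{d-1}},\qquad \|m_\infty-F\|_\infty\ge\frac{c_X}{V^3}\|F\|_\infty .$$
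*Here $k\ge2$ is even. In the last bound, $X$ is non-parallel, $m_\infty$ exists, and $F\in\operatorname{span}_XK_{\rm NNGP}$.*

*Conversely, for each $V\ge1$, some damped rule of speed at most $V$ always converges to the ridge predictor of $K_\nu$ and satisfies*
$$\chi_k(K_\nu)\le C\Big(k^{-(d+2)}+\frac{k^{-(d+1)}}V\Big),\qquad \mathcal E_N\le C\Big(N^{-\frac{d+2}{d-1}}+\frac{N^{-\frac{d+1}{d-1}}}V\Big),\qquad \|K_\nu-K_{\rm NNGP}\|_\infty\le\frac C{V^3}.$$

The first two lower bounds are thus tight for $k\ge V$ and $N\ge V^{d-1}$. The third is tight for fixed data and $\eta$, since the ridge predictor is Lipschitz in the kernel. In particular, matching the NNGP error at sample size $N$ takes speed of order exactly $N^{1/(d-1)}$. The proof is in Appendix E.

## 5 Discussions

The constructions recover the NNGP posterior mean, and we make no claim about the posterior covariance. The fluctuation $Z_n$ can instead be removed by the doubling device of [20]. If two copies share $\Xi_t$ and the output is $(f(x;\Theta)-f(x;\Theta'))/\sqrt2$, the proof of Theorem 1 gives the same $m_t$ with $Z_n=0$. The four-draw rule is an existence result rather than a practical method, since Theorem 5 forces its speed to be unbounded.

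Theorems 2–5 assume a constant learning rate and decay rate. They do not cover momentum, or multipliers selected from the data such as the grid search in [1]. The minimum number of draws is four for $L=1$ and for rules that work at all depths. For a rule tailored to one depth $L\ge2$, we show only that it is three or four.

## 6 Conclusions

Forcing along stored initial parameters can take the mean predictor from NTK regression to NNGP regression. Doing so at all depths requires four draws and unbounded speed, and these suffice. With two draws, or with any finite speed, the limiting kernel gets at most halfway in Sobolev order.

## Appendix A. Full Proof of Theorem 1

**Lemma 1.** *Let the coordinate pairs of $(\Theta,\Theta')$ be i.i.d. standard Gaussian pairs with correlation $\rho$. For fixed $x,x',R$, in probability:*

*(a) $\langle\nabla f(x;\Theta),\nabla f(x';\Theta')\rangle\to K_\rho(\langle x,x'\rangle)$;*

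*(b) $\sup_{\|\delta\|\le R}\|\nabla f(x;\Theta+\delta)-\nabla f(x;\Theta)\|\to0$.*

*Proof.* Primes refer to $(x',\Theta')$. Let $D_l=\operatorname{diag}\phi'(\mathbf h^{(l)})$, $\mathbf b^{(L+1)}=1$ and $\mathbf b^{(l)}=\sqrt{2/n}\,D_lW^{(l+1)\top}\mathbf b^{(l+1)}$. Then $\nabla_{W^{(l)}}f=\mathbf b^{(l)}\mathbf s^{(l-1)\top}$.

*Forward pass.* Given the earlier layers, the coordinate pairs of $(\mathbf h^{(l)},\mathbf h'^{(l)})$ are i.i.d. Gaussian. Chebyshev's inequality and induction give
$$\|\mathbf s^{(l)}\|\to1,\qquad\langle \mathbf s^{(l)},\mathbf s'^{(l)}\rangle\to u_l,\qquad \tfrac2n\operatorname{tr}D_lD_l'\to\kappa'(z_l).$$
Also, only $O_P(n^{2/3})$ coordinates of $\mathbf h^{(l)}$ have modulus at most $n^{-1/3}$.

*Backward pass.* Let $P_l$ project onto $\operatorname{span}(\mathbf s^{(l)},\mathbf s'^{(l)})$. Let $\mathcal F$ be generated by the first-layer weights and all $W^{(l+1)}P_l$ and $W'^{(l+1)}P_l$. It determines both forward passes. Using an independent copy $(\tilde\Theta,\tilde\Theta')$, put
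$$U^{(l+1)}=W^{(l+1)}(I-P_l)+\tilde W^{(l+1)}P_l ,$$
and define $U'$ likewise. The pairs $(U^{(l+1)},U'^{(l+1)})$ have the original law and are independent of each other and of $\mathcal F$. The vectors $\mathbf b^{(l+1)},\mathbf b'^{(l+1)}$ are determined by $\mathcal F$ and the pairs with index above $l+1$.

We show by downward induction that
$$\|(W^{(l+1)}-U^{(l+1)})^\top \mathbf b^{(l+1)}\|=o_P(\sqrt n),\qquad\langle v,\mathbf b^{(l)}\rangle=o_P(1) \tag{6}$$
for every $\mathcal F$-measurable $v$ with $\|v\|=O_P(1)$. All weight matrices have operator norm $O_P(\sqrt n)$, so $\|\mathbf b^{(l)}\|=O_P(1)$.

The first vector in (6) lies in the range of $P_l$, which has dimension at most two. Let $e$ belong to an orthonormal basis of that range. Then $\langle U^{(l+1)}e,\mathbf b^{(l+1)}\rangle=O_P(1)$ by independence. The term $\langle W^{(l+1)}e,\mathbf b^{(l+1)}\rangle$ is $O_P(1)$ if $l=L$. Otherwise it is $o_P(\sqrt n)$, by the induction hypothesis with $v=W^{(l+1)}e/\sqrt n$. This proves the first claim. After replacing $W$ by $U$, the quantity $\langle v,\mathbf b^{(l)}\rangle$ is conditionally centered Gaussian with variance $O_P(1/n)$. This proves the second.

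Conditionally, the coordinate pairs of $(U^{(l+1)\top}\mathbf b^{(l+1)},U'^{(l+1)\top}\mathbf b'^{(l+1)})$ are i.i.d. Gaussian with covariance $\rho\langle \mathbf b^{(l+1)},\mathbf b'^{(l+1)}\rangle$. Hence
$$\langle \mathbf b^{(l)},\mathbf b'^{(l)}\rangle=\rho\kappa'(z_l)\langle \mathbf b^{(l+1)},\mathbf b'^{(l+1)}\rangle+o_P(1).$$
Summing over layers gives (2), which proves (a).

*Perturbation.* Uniformly over $\|\delta\|\le R$, forward induction gives $\|\Delta \mathbf h^{(l)}\|=O_P(1)$ and $\|\Delta \mathbf s^{(l)}\|=O_P(n^{-1/2})$. A gate changes only if $|h_i|\le n^{-1/3}$ or $|\Delta h_i|\ge n^{-1/3}$, so $O_P(n^{2/3})$ gates change. By (6), the vector $n^{-1/2}W^{(l+1)\top}\mathbf b^{(l+1)}$ is within $o_P(1)$ of one whose largest entry is $O_P(\sqrt{\log n/n})$. Its restriction to the changed gates therefore has norm $o_P(1)$. Thus $\|\Delta \mathbf b^{(l)}\|\le O_P(1)\|\Delta \mathbf b^{(l+1)}\|+o_P(1)$, and (b) follows. ∎

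*Proof of Theorem 1.* Fix the final time $T$ and a radius $R$. Let $G_t(x)=f(x;\Xi_t)$ and $J_t(x)=\nabla f(x;\Xi_t)$. Then $\mathbb EG_t=0$ and $\mathbb EG_t^2=\sigma_t^{2L+2}$. Let $\omega_t$ be the supremum in Lemma 1(b) at $\Xi_t$, maximized over the training inputs and the test input.

The gradient is positively homogeneous of degree $L$, and
$$\|\nabla f\|\le C\big(\max_l\|W^{(l)}\|/\sqrt n\big)^L .$$
This bound handles times with $\sigma_t=0$ and bounds all moments uniformly in $n$ and $t\le T$. By Lemma 1, both $\omega_t$ and $\langle J_t(x),J_s(x_i)\rangle-(\sigma_t\sigma_s)^LK_{\rho_{t,s}}(\langle x,x_i\rangle)$ tend to zero in every moment. By dominated convergence, the time integrals of those moments also tend to zero.

Put $\delta_t=\Theta_t-\Xi_t$ and $r_t=y-f(X;\Theta_t)$. Let $\tau$ be the first time $\|\delta_t\|=R$, or $T$ if that is earlier. Back-propagation gives the true gradient almost everywhere, so $\delta\mapsto f(x;\Xi_t+\delta)-\langle J_t(x),\delta\rangle$ is $\omega_t$-Lipschitz on the ball of radius $R$. Substituting (4), we obtain for $t\le\tau$
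$$f(x;\Theta_t)=G_t(x)+\int_0^t\big(A_{t,s}(x)+E_{t,s}(x)\big)r_s\,ds+O(R\omega_t). \tag{7}$$
Here $A$ is the kernel in (5). The entries of $E_{t,s}$ are bounded by a constant times the sum of the kernel error above and $\|J_t(x)\|\omega_s$. Hence $\iint|E_{t,s}|^2$ and $\int|E_{T,s}|^2ds$ are $o_P(1)$.

Let $\mathcal A$ be the Volterra operator with kernel $A_{t,s}(X)$. Its kernel is bounded, so $(I+\mathcal A)^{-1}$ is bounded on $L^2[0,\tau]$, uniformly in $\tau\le T$. Equation (7) on the training inputs gives
$$\|r-r^\circ\|_{L^2[0,\tau]}=o_P(1),\qquad r^\circ:=(I+\mathcal A)^{-1}(y-G(X)).$$
By Cauchy–Schwarz in (4), $\|\delta_\tau\|\le B_n+o_P(1)$, where $B_n$ is a constant multiple of $\|r^\circ\|_{L^2[0,T]}\|J(X)\|_{L^2[0,T]}$. The sequence $B_n$ is tight and does not depend on $R$. Therefore $\limsup_n\mathbb P(\tau<T)\to0$ as $R\to\infty$.

Now (7) at time $T$ gives $f(x;\Theta_T)=G_T(x)+\int_0^TA_{T,s}(x)r_s^\circ\,ds+o_P(1)$. The part linear in $y$ is $m_T(x)$. The rest is a fixed bounded linear function of $G_T(x)$ and $G(X)\in L^2[0,T]$, and it serves as $Z_n$. ∎

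## Appendix B. Full Proof of Theorem 2

Let $w_t=\sigma_t^L$, and define probability measures $\bar\nu_T$ by
$$\int P\,d\bar\nu_T=\frac{\iint_{[0,T]^2}e^{-|t-s|}w_tw_s\,P(\rho_{t,s})\,ds\,dt}{\iint_{[0,T]^2}e^{-|t-s|}w_tw_s\,ds\,dt}. \tag{8}$$
Choose $T_j\to\infty$ along which $\bar\nu_{T_j}$ converges weakly to some $\nu$, and the denominator divided by $2T_j$ converges to some $\bar w<\infty$. The kernel $e^{-|t-s|}$ is positive definite, so the Schur product theorem gives, for continuous $P$,
$$P(\rho_{t,s})\text{ is a positive semidefinite kernel}\quad\Longrightarrow\quad\int P\,d\nu\ge0. \tag{9}$$
In particular, $M_p\ge0$ for all $p$, so $K_\nu$ is a positive semidefinite kernel.

(i) In (5), replacing $y-m_s(X)$ by its limit $r_\infty$ changes $m_t(x)$ by $o(1)$. Averaging over $t\in[0,T_j]$ gives $m_\infty=\eta\bar w\,K_\nu(\cdot,X)r_\infty$.

(ii) The measure $\bar\nu_T$ is a normalized time average of $\nu_t$, so the limits agree. Joint continuity of $K_\rho(u)$ gives $K_{\nu_t}\to K_\nu$ uniformly. Regard $\xi_t$ as a unit vector in the Hilbert space of square-integrable random variables, and put
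$$\Phi_t(x)=\bigoplus_{p,j}\sqrt{b_{p,j}}\;\xi_t^{\otimes p}\otimes x^{\otimes j}.$$
Then $\langle\Phi_t(x),\Phi_s(x')\rangle=K_{\rho_{t,s}}(\langle x,x'\rangle)$. Define
$$r^*=(I+\eta K_\nu(X,X))^{-1}y,\qquad e_t=y-m_t(X)-r^*,\qquad Y_t=\eta\int_0^te^{-(t-s)}\sum_ie_{s,i}\Phi_s(x_i)\,ds .$$
Equation (5) reads $m_t(x)=\eta K_{\nu_t}(x,X)r^*+\langle\Phi_t(x),Y_t\rangle$. Hence $e_t=\varepsilon_t-v_t$, where $v_{t,i}=\langle\Phi_t(x_i),Y_t\rangle$ and $\varepsilon_t=\eta(K_\nu-K_{\nu_t})(X,X)r^*\to0$. It follows that
$$\frac d{dt}\|Y_t\|^2=-2\|Y_t\|^2+2\eta\langle v_t,\varepsilon_t-v_t\rangle\le-2\|Y_t\|^2+\frac\eta2\|\varepsilon_t\|^2 .$$
Thus $Y_t\to0$. Since $\|\Phi_t(x)\|^2=L+1$, the predictor converges uniformly to $\eta K_\nu(\cdot,X)r^*$, which is the ridge predictor. ∎

## Appendix C. From Moments to Eigenvalues and Errors

In this appendix, $\nu$ is a probability measure with nonnegative moments. Write $K_\nu=\sum_ja_ju^j$, where $a_j=\sum_pb_{p,j}M_p\ge0$ and $\sum_j a_j\le L+1$. Abbreviate $\chi_k=\chi_k(K_\nu)$. Note that $\chi_k\le L+1$ and $\chi_0\ge b_{0,0}=1/\pi$.

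**Lemma 2.** *Fix $\alpha\ge0$.*

*(a) If $M_p\ge Ap^{-\alpha}$ for even $p\ge2$, then $a_j\ge cAj^{-3/2-\alpha}$ and $\chi_k\ge cAk^{-d-2\alpha}$ for even $j,k\ge2$.*

*(b) If $M_p\le Ap^{-\alpha}$ for $p\ge1$, then $\sum_{j\ge J}a_j\le CAJ^{-1/2-\alpha}$ and $\chi_k\le CAk^{-d-2\alpha}$ for $J,k\ge1$. If $M_p$ is bounded by a sum of two such terms, the bounds add.*

*Proof.* We need three facts about $b_{p,j}$.

First, $b_{p,j}=0$ for $p<j$, because $u_L$ is a power series in $\rho$ and $\rho u$.

Second, for each even $j\ge2$, some even $p\in[j,j+L]$ has $b_{p,j}\ge cj^{-3/2}$. To see this, use the term $u\rho^L\prod_i\kappa'(z_i)$ of (2). The coefficient of $(\rho u)^{j-1}$ in $\kappa'(z_1)$ has order $j^{-3/2}$. If $L$ is odd, take the constant $\frac12$ from every other factor, which gives $p=j+L-1$. If $L$ is even, take the monomial $\rho/\pi^2$ from $\kappa'(z_2)$ instead, which gives $p=j+L$.

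Third, for $\rho,u\in[0,1]$ we have $1-u_l\le1-z_l\le l(1-\rho)+(1-u)$ and $1-\kappa'(z_l)\le\sqrt{1-z_l}$. Therefore
$$K_1(1)-K_\rho(u)\le C\sqrt{(1-\rho)+(1-u)}. \tag{10}$$
Taking $\rho=1$ and $u=1-1/J$ gives $\sum_{j\ge J}\sum_pb_{p,j}\le CJ^{-1/2}$. These facts prove both claims about $a_j$.

The Funk–Hecke and Rodrigues formulas give
$$\chi_k(u^j)=\frac{\Gamma(d/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+d}2\big)} \tag{11}$$
when $j-k$ is even and nonnegative, and $\chi_k(u^j)=0$ otherwise. For $k\in\{0,1\}$, expression (11) has order $j^{-(d-1)/2}$. Passing from $k$ to $k+2$ multiplies it by $1-\frac{2k+d}{j+k+d}$. Multiplying these factors shows that
$$\chi_k(u^j)\le Cj^{-(d-1)/2}e^{-ck^2/j},$$
and that $\chi_k(u^j)\ge cj^{-(d-1)/2}$ for even $j,k$ with $j\ge k(k+d)$. Summing $a_j\chi_k(u^j)$ over the latter range proves (a). Summing over dyadic blocks bounds $\chi_k$ by $CA\sum_{J=2^i}J^{-d/2-\alpha}e^{-ck^2/J}$, which proves (b). ∎

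Write $\|\psi\|_{H^\mu}^2=\sum_k(1+k)^{2\mu}\|\psi_k\|_2^2$, where $\psi_k$ is the component of degree $k$. We use the following zeros lemma [18, Appendix A]. For each integer $\ell>(d-1)/2$, there are $h_0,C>0$ such that $\|e\|_2\le Ch^\ell\|e\|_{H^\ell}$ whenever $e\in H^\ell$ vanishes on a set of covering radius $h\le h_0$.

**Lemma 3.** *(a) If $\chi_k\ge A(1+k)^{-\mu}$ for all even $k$, then $\|f^*-m\|_2\ge cAN^{-\mu/(d-1)}$ for every $N$-point set $X$ and every $m\in\operatorname{span}_XK_\nu$.*

*(b) Suppose $\chi_k\le A(1+k)^{-\mu}+A'(1+k)^{-\mu'}$ for all $k$, with $\mu,\mu'\ge d+1$, and $\chi_k\ge c$ on the degrees present in $f^*$. For all large $N$ there is an $N$-point set on which the ridge predictors with labels $f^*(x_i)$ have error at most $C(AN^{-\mu/(d-1)}+A'N^{-\mu'/(d-1)})$ in the limit $\eta\to\infty$.*

*Proof.* Let $\mathcal T$ be the integral operator of $K_\nu$, and let $Q=\mathcal T^{-1}f^*$. This is an even polynomial of degree at most $\deg f^*$. Hence $\|Q\|_2\ge c$, and each $C^\ell$ norm of $Q$ is at most $C\|Q\|_2$.

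(a) Put $r=\varepsilon N^{-1/(d-1)}$. Convolve the indicator of $\bigcup_iB(\pm x_i,r)\subset\mathbb R^d$ with a radial mollifier of radius $r$, and let $\zeta$ be one minus the result. Then $\zeta$ is even, takes values in $[0,1]$, and vanishes on $X$. Its derivatives of order $\ell$ are $O(r^{-\ell})$. On the sphere, it equals one outside a set of measure at most $C\varepsilon^{d-1}$.

For a small constant $\varepsilon$, the function $\psi=Q\zeta$ therefore satisfies
$$\langle Q,\psi\rangle\ge\tfrac12\|Q\|_2^2,\qquad\|\psi\|_{H^\mu}\le Cr^{-\mu}\|Q\|_2 .$$
The second bound follows from the derivative bounds for integer $\mu$, and by interpolation in general. Since $\psi$ vanishes on $X$, we have $\langle m,\mathcal T^{-1}\psi\rangle=0$. Thus
$$\tfrac12\|Q\|_2^2\le\langle f^*-m,\mathcal T^{-1}\psi\rangle\le CA^{-1}r^{-\mu}\|Q\|_2\,\|f^*-m\|_2 .$$

(b) Choose $X$ with covering radius $h\le CN^{-1/(d-1)}$. As $\eta\to\infty$, the ridge predictors tend to the orthogonal projection of $f^*$ onto $\operatorname{span}_XK_\nu$ in the reproducing kernel Hilbert space $\mathcal H$. The error $e$ vanishes on $X$. Apply the zeros lemma with $\ell=\lfloor(d+1)/2\rfloor$. For a small constant $\varepsilon$, the degrees with $1+k\le\varepsilon/h$ are absorbed into the left side, leaving
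$$\|e\|_2^2\le Ch^{2\ell}\sup_{1+k>\varepsilon/h}\big[(1+k)^{2\ell}\chi_k\big]\,\|e\|_{\mathcal H}^2\le C(Ah^\mu+A'h^{\mu'})\|e\|_{\mathcal H}^2 .$$
Finally, $\|e\|_{\mathcal H}^2=\langle f^*,e\rangle_{\mathcal H}=\langle Q,e\rangle\le C\|e\|_2$. ∎

For bounded $N$, the upper bounds on $\mathcal E_N$ in the theorems follow from $\mathcal E_N\le\|f^*\|_2$.

**Lemma 4.** *Suppose $M_p\ge Ap^{-1/2}$ for even $p\ge2$, where $0<A\le1$, and let $X$ be non-parallel. Then $\|m-F\|_\infty\ge c_XA^3\|F\|_\infty$ for all $m\in\operatorname{span}_XK_\nu$ and $F\in\operatorname{span}_XK_{\rm NNGP}$.*

*Proof.* Normalize $\|F\|_\infty=1$, so that $F$ has an expansion with coefficients bounded by $C_X$. We may assume $\|m-F\|_\infty\le\frac12$. Write $m=\sum_iv_iK_\nu(\langle\cdot,x_i\rangle)$, with $|v_1|$ largest. Then $|v_1|\ge1/(2N(L+1))$.

Let $\Delta_h$ be the centered fourth difference at $x_1$, with step $h$ along a great circle. Then
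$$\Delta_h\langle\cdot,x_1\rangle^j=6-8\cos^jh+2\cos^j2h=\mathbb E\big(2-2\cos hS_j\big)^2,$$
where $S_j$ is a sum of $j$ independent random signs. This quantity lies between $4(1-\cos^jh)^2$ and $\min(16,3j^2h^4)$. For small $h$, Lemma 2(a), summed over $j\ge h^{-2}$, gives
$$\Delta_hK_\nu(\langle\cdot,x_1\rangle)\ge cAh^2 .$$
The uniform law on $[0,1]$ has $M_p\le1/p$. Lemma 2(b) and dyadic summation therefore give $0\le\Delta_hK_{\rm NNGP}(\langle\cdot,x_1\rangle)\le Ch^3$.

Both kernels have Taylor coefficients summing to at most $L+1$, so their derivatives are uniformly bounded on compact subsets of $(-1,1)$. The translates centered at the other inputs thus have fourth differences at most $C_Xh^4$. Consequently,
$$16\|m-F\|_\infty\ge|v_1|\,(cAh^2-C_Xh^4)-C_Xh^3 .$$
Take $h=\varepsilon A$, with $\varepsilon$ small in terms of $X$. ∎

## Appendix D. Full Proofs of Theorems 3 and 4

**Lower bounds.** Suppose the rule uses $q\ge2$ draws. Then $\rho_{t,s}$ is the inner product of the normalized coefficient vectors, which lie on $\mathbb S^{q-1}$. For even $p$, let $\gamma_p\asymp p^{-(q-1)/2}$ be the mean of $\langle\omega,\omega'\rangle^p$ over that sphere. By (11) in dimension $q$, the kernel $\rho^p-\gamma_p$ has nonnegative eigenvalues. Hence (9) gives
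$$M_p\ge\gamma_p\ge c\,p^{-(q-1)/2}. \tag{12}$$
For $q=1$, all even moments equal one, so the resulting bound also holds. Theorem 2(i) with Lemmas 2(a) and 3(a) now proves the lower bounds of Theorem 4. With Lemma 4, it proves Theorem 3(i).

For Theorem 3(ii), the addition formula shows that $P_3(\rho)=(5\rho^3-3\rho)/2$ is positive semidefinite on $\mathbb S^2$. Thus $\nu$ belongs to the weakly compact set $\mathcal M$ of probability measures with $\int P_3\,d\nu\ge0$.

Write $\kappa=\sum_j\kappa_ju^j$. The coefficient $\kappa_j$ is positive for $j=1$ and for all even $j$. When $L=1$,
$$K_{\rm NNGP}=\kappa,\qquad K_\nu(u)=\sum_j(j+1)M_j\kappa_ju^j .$$
If (ii) failed, there would be $\nu_i\in\mathcal M$ and scalars $\beta_i$ with $\beta_iK_{\nu_i}\to\kappa$ uniformly on $[-1,1]$. Evaluating at $u=0$ gives $\beta_i\to1$. A weak limit point $\nu\in\mathcal M$ then satisfies $K_\nu=\kappa$.

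It follows that $M_j=1/(j+1)$ for $j=1$ and all even $j$. The even moments force $|\rho|$ to be uniform on $[0,1]$. Then $\int\rho\,d\nu=\frac12=\int|\rho|\,d\nu$, so $\rho$ itself is uniform on $[0,1]$. This gives $\int P_3\,d\nu=-\frac18$, a contradiction.

**Constructions.** Let $\Sigma\subset\mathbb S^{q-1}$ be a round sphere of dimension at least one, with uniform law $\pi_\Sigma$. Rotate it to contain the first basis vector $e_1$. Choose an equidistributed sequence $\omega_1,\omega_2,\dots$ in $\Sigma$.

Define a $C^\infty$ coefficient path $\mathbf c(t)\in\Sigma$ as follows. Hold it at $e_1$ on the prescribed initial interval. Divide the remaining time into consecutive blocks of lengths $1,\frac12,\frac13,\dots$. In block $j$, rest for time $(1-1/j)/j^2$ at each of $\omega_1,\dots,\omega_j$, and use the remaining time for smooth transitions. The resulting damped rule has $\sigma_t\equiv1$.

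The normalized occupation measure of block $j$ tends to $\pi_\Sigma$. The weight $e^{-(t-s)}$ varies by a factor at most $e^{1/j}$ on that block. Any fixed initial interval, and the final incomplete block, have vanishing weight as $t\to\infty$. Therefore
$$\int_0^te^{-(t-s)}G(\mathbf c(s))\,ds\to\int G\,d\pi_\Sigma$$
for continuous $G$, uniformly over compact families of such functions.

Apply this to the family $G=P(\langle v,\cdot\rangle)$, $v\in\Sigma$, with $P$ continuous. By symmetry, the limit does not depend on $v$. Taking $v=\mathbf c(t)$ shows that $\nu_t$ tends to the law of the inner product of two independent uniform points of $\Sigma$. Theorem 2(ii) therefore applies.

For Theorem 3(iii), take $\Sigma=\{(1,\omega)/\sqrt2:\omega\in\mathbb S^2\}$. The inner product $(1+\langle\omega,\omega'\rangle)/2$ is uniform on $[0,1]$, so $K_\nu=K_{\rm NNGP}$ at every depth by (3).

For Theorem 4, take $\Sigma=\mathbb S^{q-1}$. The odd moments vanish, and the even ones equal $\gamma_p$. Lemmas 2 and 3(b) give the matching upper bounds. ∎

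## Appendix E. Full Proof of Theorem 5

**Lower bounds.** Fix an even $p\ge2$ and put $\varepsilon=1/(V\sqrt p)\le1$. If $|t-s|\le\varepsilon$, then $\rho_{t,s}^p\ge(1-\frac1{2p})^p\ge\frac12$. Partition $[0,T]$ into intervals $I_i$ of length $\varepsilon$, the last possibly shorter, and put $\Omega_i=\int_{I_i}w_t\,dt$.

With $P(\rho)=\rho^p$, the diagonal blocks show that the numerator of (8) is at least $\frac1{2e}\sum_i\Omega_i^2$. The denominator is at most
$$e\sum_{i,j}e^{-\varepsilon|i-j|}\Omega_i\Omega_j\le e\coth(\varepsilon/2)\sum_i\Omega_i^2\le\frac{3e}\varepsilon\sum_i\Omega_i^2 .$$
Hence
$$M_p\ge\frac1{6e^2V\sqrt p}.$$
Theorem 2(i) and Lemmas 2(a), 3(a) and 4 give the three lower bounds.

**Construction.** We smooth the correlation $e^{-|\tau|}$ near zero and leave it unchanged elsewhere. Put $a=26/V^2$ and
$$\Lambda(s)=\frac1a\Big(1-\frac{|s|}a\Big)_+,\qquad R=\Lambda*e^{-|\cdot|},\qquad\gamma=\int\Lambda(s)e^s\,ds,\qquad\beta=1-\frac{R(0)}\gamma .$$
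The function $R$ is nonnegative and positive definite, and $R(\tau)=\gamma e^{-|\tau|}$ for $|\tau|\ge a$. Since $R''=R-2\Lambda\ge-2/a$, we have $0\le R(0)-R(\tau)\le\tau^2/a$. The bounds $1\le\gamma\le e^a$ and $R(0)\ge e^{-a}$ give $\beta\le2a$. Since $a\le26$, we also have $\beta\ge1-R(0)\ge ca$.

Wendland's function $B(v)=(1-|v|)_+^3(1+3|v|)$ is positive definite on $\mathbb R$ [19]. On $[0,1]$, the quantity $1-B(v)=v^2(6-8v+3v^2)$ lies between $v^2$ and $6v^2$. Let $\xi$ be the stationary Gaussian process with covariance
$$\rho(\tau)=R(\tau)/\gamma+\beta B(\tau/a).$$
Then $\rho(0)=1$, $0\le\rho\le1$, and
$$1-\rho(\tau)\le\frac{13\tau^2}a=\frac{V^2\tau^2}2,\qquad 1-\rho(\tau)\ge\frac{c\tau^2}a\quad(|\tau|\le a),\qquad\rho(\tau)=e^{-|\tau|}\quad(|\tau|\ge a).$$
The first bound gives continuous paths and speed at most $V$. Theorem 2(ii) applies, and $\nu$ is the law of $\rho(\tau)$ for a standard exponential variable $\tau$. Its moments satisfy
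$$\int_{26}^\infty e^{-(p+1)\tau}d\tau\le M_p\le\frac1{p+1}+\int_0^\infty e^{-cp\tau^2/a}d\tau\le\frac1p+\frac C{V\sqrt p}.$$
The left side bounds each fixed even-degree eigenvalue below, uniformly in $V$. Lemmas 2(b) and 3(b) now give the first two upper bounds.

For the third, positivity of $b_{p,j}$ and (10) give $\|K_1-K_\rho\|_\infty\le C\sqrt{1-\rho}$ for $\rho\in[0,1]$. On $[0,a]$, both $1-\rho(\tau)$ and $1-e^{-\tau}$ are at most $13a$. By (3),
$$\|K_\nu-K_{\rm NNGP}\|_\infty\le\int_0^a\|K_{\rho(\tau)}-K_{e^{-\tau}}\|_\infty\,d\tau\le Ca^{3/2}\le CV^{-3}.\qquad∎$$

## Appendix F. Full Proofs of the Corollaries

**Corollary 1.** With one draw, $\rho_{t,s}=\pm1$. By (5), $m_t$ lies in the fixed finite-dimensional space $\mathcal U=\operatorname{span}_XK_1+\operatorname{span}_XK_{-1}$. It suffices to prove $\mathcal U\cap\operatorname{span}_XK_{\rm NNGP}=\{0\}$.

Define the *kinks* $j_\pm$ of a kernel by $K(\pm\cos\theta)=K(\pm1)-j_\pm|\theta|/\pi+O(\theta^2)$. We use
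$$\kappa'(\cos\theta)=1-\frac{|\theta|}\pi,\qquad\kappa(\cos\theta)=\cos\theta+\frac{|\theta|^3}{3\pi}+O(|\theta|^5),\qquad\kappa(-u)=\kappa(u)-u .$$
The NNGP kernel has no kinks. For $\rho=\pm1$, both kinks of $K^{(1)}$ equal one. The recursion gives three cases for the later layers.

- At $(\rho,u)=(1,1)$, layer $l$ adds $l$ to the kink.
- At $\rho u=-1$, each $z_l$ with $l\ge2$ lies inside $(-1,1)$ and varies by $O(|\theta|^3)$. Each later layer multiplies the kink by $\rho\kappa'(z_l)$.
- At $(\rho,u)=(-1,-1)$, we have $\kappa'(z_2)=|\theta|/\pi+O(\theta^2)$ and $K^{(1)}=2+O(|\theta|)$. Thus $K^{(2)}$ has kink two, and each later layer multiplies it by $-\kappa'(z_l)<0$.

For $L\ge2$, the pairs $(j_+,j_-)$ of $K_1$ and $K_{-1}$ have signs $(+,+)$ and $((-1)^{L-1},(-1)^L)$, so they are linearly independent. A function in the intersection has no kink at $x_i$ or $-x_i$, and the other translates are smooth at these points. Both of its coefficients at $x_i$ must therefore vanish.

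For $L=1$, we have $K_{-1}=K_1-2u$, so an element of $\mathcal U$ without kinks is linear. A nonzero element of $\operatorname{span}_XK_{\rm NNGP}$ has a $|\theta|^3$ singularity at some $x_i$ and is not linear. ∎

**Corollary 2.** Theorem 2(ii) applies, with $M_p=\int_0^\infty e^{-\tau}\cos^p\tau\,d\tau\le Cp^{-1/2}$. The reverse bound for even $p$ is (12). Lemma 2 gives $a_j\ge cj^{-2}$ for even $j\ge2$, and $\sum_{j\ge J}a_j\le C/J$. Therefore
$$K_\nu(1)-K_\nu(\cos\theta)\asymp\sum_ja_j\min(1,j\theta^2)\asymp\theta^2\log(1/|\theta|).\qquad∎$$

## References

[1] S.-Q. Zhang, Z.-Y. Chen, Y.-M. Tian, X. Lu. A unified kernel for neural network learning. arXiv:2403.17467, 2024.

[2] Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP: Unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522, 2023.

[3] R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

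[4] J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[7] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[8] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[9] W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.

[10] S. Calvo-Ordoñez et al. A Gaussian process view on observation noise and initialization in wide neural networks. arXiv:2502.01556, 2025.

[11] D. Holzmüller, M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.

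[12] S. Arora et al. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[13] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[14] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[15] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.

[16] P. Delsarte, J.-M. Goethals, J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.

[17] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68, 1999.

[18] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Polyharmonic and related kernels on manifolds: Interpolation and approximation. *Found. Comput. Math.* 12, 2012.

[19] H. Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.* 4, 1995.

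[20] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
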